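# Data-Driven Stabilization of Continuous-Time LTI Systems of Bounded Order without Knowledge of Their Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stabilization of an unknown continuous-time linear time-invariant (LTI) plant from noisy input–output data. Two bounds are assumed known: $n$ on the state dimension, and $\gamma$ on the $\mathcal L_2$ gain from input, process and measurement noise that an LTI controller could achieve if the plant were known. They give no information on the time scales of the plant. We construct one switching controller that gives every such plant, with $m$ inputs and $p$ outputs, a closed-loop gain of at most $(2\gamma)^{(n+m+p)^c}$, where $c$ is an absolute constant. The bound includes the learning transient and holds up to a bias that can be chosen arbitrarily small. No excitation condition or noise bound is required. We also show that, on this class, no deterministic finite-energy experiment can always return a stabilizing LTI controller. The construction uses continuous-time records and instantaneous switching, and is not claimed to be computationally efficient.

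## I. Introduction

Direct data-driven control computes a feedback law from measured trajectories. For discrete-time LTI systems, linear matrix inequalities (LMIs) yield controllers for all the plants that agree with a noisy dataset [2], [3].

In continuous time, derivatives are unavailable and are commonly replaced by filtered signals [4], [5]. Bosso et al. [1] extended this method to process and measurement noise. Their LMI requires an excitation condition and a bound on the filtered noise. For measurement noise, they derive that bound for single-output plants, using real filter poles that are at least as fast as every plant pole [1, Prop. 1]. The signal-to-noise ratio that guarantees feasibility depends on both the plant and the filter [1, Cor. 1]. Wakaiki [6] removed the filter parameters from the informativity test, but still needs a noise bound and sufficiently rich data. In related work on experiment design, learning an unknown time scale is left as a separate question [7].

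Adaptive control offers asymptotic stabilization under very weak assumptions [8], without a transient bound that is uniform over the plants. Uniform guarantees are known for finite or compact model sets [9]–[13]. They are also known for discrete-time plants with measured state and bounded parameters [14]–[16]. In continuous time, such assumptions restrict the time scales of the plant.

This paper asks whether that knowledge is needed at all. An unknown plant may combine arbitrarily fast and arbitrarily slow unstable modes with arbitrarily sharp resonances. Already at order two, no finite bank of LTI controllers covers all the rescalings of a single plant (Section V).

We prove that bounds on the order and on the achievable gain suffice. One controller attains, on the whole class, a gain that is polynomial in the model-based gain $\gamma$. The degree is polynomial in the dimensions. The number of controller updates is polynomial in the dimensions and logarithmic in the noise energy, and its bound does not depend on $\gamma$. To the best of our knowledge, even the existence of a finite uniform gain for this class has not been established before.

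Switching on energy thresholds follows [9], [10], [14], and discarding falsified candidates follows [15], [17]. The reduction to scalar signals is a quantitative version of [18], with a test set in the spirit of [19]. The grouping of poles by scale is inspired by the bubble decomposition of degenerating rational maps. The new ingredients are a controller that is dynamic only at the scales where the data have determined the plant, and a proof that each failed stage determines one more filter pole.

Section II states the problem, and Section III gives the design and the main theorem. Section IV draws consequences, Section V treats offline experiments, and Section VI concludes. The technical lemmas are proved in the Appendices.

*Notation.* We write $|\cdot|$ for the Euclidean and induced norms, $\|\cdot\|_\tau$ for the $\mathcal L_2[0,\tau]$ norm, and $\|F\|_\infty$ for the supremum of $|F|$ on $\mathbb C_+=\{\operatorname{Re}s>0\}$. Transfer functions act on signals from rest. A function is *real* if $F(\bar s)=\overline{F(s)}$. For rows $a,a'\in\mathbb C^2$, let $a\wedge a'=a_1a_2'-a_2a_1'$. The chordal metric between their directions is $\chi(a,a')=|a\wedge a'|/(|a||a'|)$. The hyperbolic length element on $\mathbb C_+$ is $\mathrm d\ell=|\mathrm ds|/\operatorname{Re}s$, with distance $\operatorname{dist}$ and closed balls $\mathcal B(z,r)$. We set
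$$b_z(s)=\frac{s-z}{s+\bar z},\qquad \mathrm DF(s)=\operatorname{Re}s\,|F'(s)|.$$
The letter $c$ denotes absolute constants, which may change between occurrences.

## II. Problem Statement

Consider the plant
$$\dot x=Ax+B(u+d)+Ew,\qquad y=Cx+v,\tag{1}$$
with $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The real matrices $A,B,C,E$ and the initial state are unknown. The noise $\nu=(d,w,v)$ is any locally square-integrable signal. The measured signals are collected in $\xi=(y,u)$.

**Assumption 1.** The state dimension is at most a known integer $n\ge1$.

**Assumption 2.** For a known $\gamma\ge1$, some proper LTI controller, which is not known, internally stabilizes (1) with $\mathcal L_2$ gain from $\nu$ to $\xi$ at most $\gamma$.

Every stabilizable and detectable plant satisfies Assumption 2 for some $\gamma$. This includes the plants of [1], whose data correspond to $d=0$. Both assumptions are invariant under the time scaling
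$$(A,B,E)\mapsto(aA,aB,aE),\qquad a>0.$$

The goal is a causal controller, depending only on $n,m,p,\gamma$ and a chosen bias $\beta>0$, that gives the same finite gain to all these plants.

## III. Data-Driven Stabilization without a Time Scale

The controller, summarized in Algorithm 1, runs a sequence of *trials*. Each trial applies an LTI controller until the measured energy has grown by a fixed factor. Once this energy dominates the noise, each trial produces a record that the true plant explains with small relative error. We choose the controllers so that no admissible model can explain a full sequence of such records.

### A. Filtered Models

A matrix function *has nodes* $z_1,\dots,z_k\in\mathbb C_+$, with repetitions allowed, if its product with $\prod_i(s+\bar z_i)$ is a polynomial of degree at most $k$. Nodes are thus the mirror images of filter poles.

As in [1], we describe the plant by a filtered input–output equation. Here the filter is the plant's own Kalman filter, so it is unknown too. The next lemma is proved in Appendix II-A.

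**Lemma 1.** *Under Assumptions 1 and 2, there is $L$ such that $A_L=A-LC$ is Hurwitz and*
$$R_P=[M\ \ {-N}],\quad M=I-C(sI-A_L)^{-1}L,\quad N=C(sI-A_L)^{-1}B$$
*has all its singular values in $[1/\gamma,1]$ on $\mathbb C_+$. Every trajectory of (1) satisfies*
$$\|R_P\xi\|_\tau\le e_\tau:=\|\nu\|_\tau+|x(0)|_*,\qquad |x_0|_*^2:=\int_0^\infty|Ce^{A_Lt}x_0|^2\,\mathrm dt.\tag{2}$$

### B. Reduction to Scalar Signals

For $g\ge1$, let $\mathcal R$ be the set of real $1\times2$ rows $R$ with at most $n$ nodes such that
$$|R(\mathrm i\omega)|=1\quad(\omega\in\mathbb R),\qquad |R(s)|\ge1/g\quad(s\in\mathbb C_+).$$
We call these rows *models*, and fix for each a list of nodes closed under conjugation. The maximum principle gives $\|R\|_\infty=1$. The following reduction is proved in Appendix II-C.

**Lemma 2.** *Let $\bar n=n+m+p$. There are $g\le(2\gamma)^{\bar n^c}$ and a list $\mathcal S$ of at most $\bar n^c$ triples $(J,a,q)\in\mathbb R^{m\times p}\times\mathbb R^m\times\mathbb R^p$, both independent of the plant, with the following property. For each plant satisfying Assumptions 1 and 2, there are a triple in $\mathcal S$ and a model $R\in\mathcal R$ such that*
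$$\|R\xi^\circ\|_T\le g\|R_P\xi\|_T,\qquad \|\xi\|_T\le g\big(\|\xi^\circ\|_T+\|R_P\xi\|_T\big)\tag{3}$$
*for all $T>0$ and all $y,u^\circ\in\mathcal L_2[0,T]$, where*
$$\xi=(y,\,Jy+au^\circ),\qquad \xi^\circ=(q^\top y,\,u^\circ).$$
*If $m=p=1$, one can take $g=\gamma$ and $\mathcal S=\{(0,1,1)\}$.*

With this $g$ and a sufficiently large absolute constant $c_0$, define
$$H=2^ng,\quad \varepsilon=H^{-c_0n},\quad r=2\ln(1/\varepsilon),\quad \delta=\varepsilon^{64n^2},\quad Q=2n^2+2.\tag{4}$$
We write $\alpha\lesssim\alpha'$ for $\alpha\le H^{cn}\alpha'$, where $c$ is absolute and **does not depend on $c_0$**. Thus a quantity $\lesssim\sqrt\varepsilon$ is smaller than any prescribed $H^{-cn}$ once $c_0$ is large.

### C. Control Design from Trusted Nodes

It is not enough to stabilize an arbitrary model that fits the data. For example, $a/(s+a)$ is nearly $1$ at frequencies far below $a$ and nearly $0$ far above it. Data at two distant frequencies therefore leave $a$ undetermined over a wide range. A controller designed for a wrong guess has dynamics at the wrong scale, and may itself cause instability there. We remove such dynamics before using a controller.

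The *clusters* of a model $\hat R$ are the connected components of $\bigcup_i\mathcal B(\hat z_i,r)$, where the $\hat z_i$ are its nodes. Any two points of a cluster are joined inside it by a path of length at most $2nr$. The next lemma is proved in Appendix II-B.

**Lemma 3.** *Let $\hat R\in\mathcal R$, and let $\mathcal T$ be a set of its clusters that is closed under conjugation. There is a real $2\times2$ matrix $V$, whose nodes are the nodes of $\hat R$ in these clusters, such that:*

1. *$V(\infty)=I$, $\|V\|_\infty\lesssim1$ and $\|V^{-1}\|_\infty\lesssim1$;*
2. *$|(\hat RV)(s)-(\hat RV)(s')|\lesssim\varepsilon$ whenever $s,s'$ lie in the same cluster of $\mathcal T$.*

So $V$ cancels the variation of $\hat R$ on the selected clusters and has no nodes elsewhere. It defines the scalar controllers
$$K_\theta=\frac{X_{\theta,2}}{X_{\theta,1}},\qquad X_\theta=V\begin{bmatrix}1\\ \theta\end{bmatrix},\qquad \theta\in\Theta:=\{1/Q,2/Q,\dots,1\}.\tag{5}$$
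They are proper, since $X_{\theta,1}(\infty)=1$, and have order at most $n$.

---

**Algorithm 1. Stabilization without a time scale**

**Initialization.** Take $\mathcal S$ from Lemma 2 and the constants (4). Set
$$S=|\mathcal S|(n+1)Q,\qquad \varrho=8g^2/\delta,\qquad \beta_0=\beta\varrho^{-2S}.$$

**Switching.** Let $t_0=0$. For $k\ge1$, let $t_k$ be the first time with $\|\xi\|_{t_k}=\beta_0\varrho^k$, or $\infty$ if there is none. Trial $k$ occupies $[t_k,t_{k+1})$. Run through $\mathcal S$ cyclically, performing one sweep for each triple.

**Sweep for $(J,a,q)$.** Set $\mathcal V_0=\mathcal R$. For the stages $j=0,\dots,n$:

1. *Known points.* Define
$$\mathcal K_j=\{z:\ |R_1\wedge R_2|\le\varepsilon\text{ on }\mathcal B(z,3nr)\text{ for all }R_1,R_2\in\mathcal V_j\}.\tag{6}$$
2. *Filter tuning.* If $\mathcal V_j$ is empty, set $V=I$. Otherwise pick $\hat R\in\mathcal V_j$ by any fixed rule. Call a cluster of $\hat R$ *trusted* if it meets $\mathcal B(z,r)$ for some $z\in\mathcal K_j$. Obtain $V$ from Lemma 3 for the trusted clusters.
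3. *Trials.* For each $\theta\in\Theta$, run one trial with
$$u=Jy+au^\circ,\qquad u^\circ=K_\theta\,q^\top y,$$
starting a minimal realization of $K_\theta$ from rest. Store the record $\xi^\circ_\theta=(q^\top y,u^\circ)$, shifted to begin at time zero.
4. *Update.* With each norm taken over the duration of its record, set
$$\mathcal V_{j+1}=\{R\in\mathcal V_j:\ \|R\xi_\theta^\circ\|\le\delta\|\xi_\theta^\circ\|\text{ for all }\theta\in\Theta\}.$$

---

Since the models are real, the set of trusted clusters is closed under conjugation, as Lemma 3 requires.

### D. Models Consistent with a Sweep

The following statement is the core of the argument. Its proof uses the facts collected in Appendix I.

**Proposition 1.** *If a sweep is completed and all its records are nonzero, then $\mathcal V_{n+1}$ is empty.*

*Proof.* Suppose that $R\in\mathcal V_{n+1}$. Denote its nodes by $z_i$, and put $b_i=b_{z_i}$. Define $\mathcal K_{n+1}$ by (6) as well. Fix a stage $j$, with its $\hat R$ and $V$, and let
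$$\mathcal I=\{i:z_i\notin\mathcal K_j\}.$$
We prove that $z_i\in\mathcal K_{j+1}$ for some $i\in\mathcal I$. The sets $\mathcal K_j$ increase and $R$ has at most $n$ nodes, so this cannot happen at all $n+1$ stages.

*Step 1: only the unknown nodes affect the direction of $f=RV$.* We claim that, for all $s,s'\in\mathbb C_+$,
$$\chi(f(s),f(s'))\lesssim\sqrt\varepsilon+\sum_{i\in\mathcal I}|b_i(s)-b_i(s')|.\tag{7}$$
Lemma 3 gives $1\lesssim|f|\lesssim1$. The left side of (7) is at most the integral, along the geodesic from $s$ to $s'$, of
$$\varphi=\operatorname{Re}s\,\frac{|f\wedge f'|}{|f|^2}.$$
By Lemma 4,
$$\varphi\le\frac{\mathrm Df}{|f|}\lesssim\sum_z\mathrm Db_z,\tag{8}$$
where $z$ runs over the at most $2n$ nodes of $R$ and $V$. We next show that
$$\varphi(s)\lesssim\varepsilon+\sum_{i\in\mathcal I}\mathrm Db_i(s).\tag{9}$$
If $s$ is farther than $r-1$ from all nodes of $V$ and all $z_i$ with $i\notin\mathcal I$, then (9) follows from (8) and (14). Two cases remain.

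- *The point $s$ is within $r-1$ of a node of $V$.* Then $\mathcal B(s,1)$ lies in a trusted cluster. That cluster lies in $\mathcal B(z,3nr)$ for some $z\in\mathcal K_j$. By Lemma 3, the oscillation of $\hat RV$ on $\mathcal B(s,1)$ is $\lesssim\varepsilon$.
- *The first case fails, and $s$ is within $r-1$ of some $z_i\in\mathcal K_j$.* Any cluster containing $s$ is then trusted. Hence no node of $\hat R$ is within $r-1$ of $s$. Lemma 4 and (14) show again that the oscillation of $\hat RV$ on $\mathcal B(s,1)$ is $\lesssim\varepsilon$.

In both cases, (6) gives $|R\wedge\hat R|\le\varepsilon$ on $\mathcal B(s,1)$. Put $f_0=(\hat RV)(s)$, so that $1\lesssim|f_0|$. Since $f\wedge(\hat RV)=(R\wedge\hat R)\det V$, we get $|f\wedge f_0|\lesssim\varepsilon$ on this ball. By (15), $\operatorname{Re}s\,|f'(s)\wedge f_0|\lesssim\varepsilon$. The identity
$$(f\wedge f')f_0=(f\wedge f_0)f'-(f'\wedge f_0)f$$
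now gives $\varphi(s)\lesssim\varepsilon$. This proves (9). Lemma 5, applied with (8) and (9), yields (7).

*Step 2: each record gives a point of agreement.* Assume, for a contradiction, that no $z_i$ with $i\in\mathcal I$ belongs to $\mathcal K_{j+1}$. For each such $i$, choose $R_{i,1},R_{i,2}\in\mathcal V_{j+1}$ such that $h_i=R_{i,1}\wedge R_{i,2}$ satisfies
$$\max_{\mathcal B(z_i,3nr)}|h_i|>\varepsilon.\tag{10}$$

Fix $\theta\in\Theta$. By (5), the record can be written as $\xi_\theta^\circ=X_\theta l$, where $l=X_{\theta,1}^{-1}q^\top y$ is a nonzero square-integrable signal on the record's interval. Let $F$ be the column with entries
$$\frac{\tilde RX_\theta}{\sqrt{2n+1}\,\|X_\theta\|_\infty},$$
where $\tilde R$ runs over $R$ and all the $R_{i,1},R_{i,2}$. Then $\|F\|_\infty\le1$ and $\|Fl\|\le\delta\|l\|$.

If $\eta=\inf_{\mathbb C_+}|F|$ is positive, the corona theorem gives $\|l\|\le C_0\eta^{-4}\delta\|l\|$. Thus in all cases $\eta\le(C_0\delta)^{1/4}$, and there is $s_\theta\in\mathbb C_+$ with $|F(s_\theta)|\lesssim\delta^{1/4}$. Since $1\lesssim|X_\theta|$ and $f\wedge[-\theta\ \ 1]=RX_\theta$, it follows that
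$$|h_i(s_\theta)|\lesssim\delta^{1/4}\quad(i\in\mathcal I),\qquad \chi\big(f(s_\theta),[-\theta\ \ 1]\big)\lesssim\delta^{1/4}.\tag{11}$$

The rows $[-\theta\ \ 1]$ have mutual chordal distances at least $1/(2Q)$. By (7) and (11), the set $\mathcal I$ is therefore nonempty, and there is $\kappa=H^{-cn}$, with $c$ independent of $c_0$, such that
$$\max_{i\in\mathcal I}|b_i(s_\theta)-b_i(s_{\theta'})|\ge\kappa\qquad(\theta\ne\theta').\tag{12}$$

*Step 3: one node separates $2n+1$ of these points.* Order $\mathcal I$ by nondecreasing $\operatorname{Re}z_i$. Label each $s_\theta$ with the first $i$ for which $|1-b_i(s_\theta)|\ge\kappa/2$. By (12), at most one point has no label. As $Q-1=2n^2+1$, some label $i$ is carried by at least $2n+1$ points.

Let $s,s'$ be two of them, and let $k$ attain the maximum in (12). The index $k$ cannot precede $i$, since then both $b_k(s)$ and $b_k(s')$ would be at distance less than $\kappa/2$ from $1$. So $\operatorname{Re}z_k\ge\operatorname{Re}z_i$. Using $|1-b_z|\le2$ and the identity
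$$b_z(s)-b_z(s')=\frac{(1-b_z(s))(1-b_z(s'))(s-s')}{2\operatorname{Re}z},$$
we obtain $\kappa\le2|s-s'|/\operatorname{Re}z_k$. The same identity then gives
$$|b_i(s)-b_i(s')|\ge\frac{\kappa^2|s-s'|}{8\operatorname{Re}z_i}\ge\frac{\kappa^3}{16}\ge\varepsilon.$$

*Step 4: interpolation.* Use $\zeta=b_i(s)$ as a coordinate on the unit disc. The function $h_i$ has at most $2n$ nodes, so
$$h_i=\frac{\pi(\zeta)}{\prod_k(1-\bar\alpha_k\zeta)},$$
where $\deg\pi\le2n$, there are at most $2n$ factors, and $|\alpha_k|<1$.

By (11) and Step 3, $|\pi|\lesssim\delta^{1/4}$ at $2n+1$ points of the disc with mutual distances at least $\varepsilon$. Lagrange interpolation gives $|\pi|\lesssim\delta^{1/4}\varepsilon^{-2n}$ on the disc. On $\mathcal B(z_i,3nr)$, (14) gives $1-|\zeta|\ge e^{-3nr}=\varepsilon^{6n}$. Hence, on this ball,
$$|h_i|\lesssim\delta^{1/4}\varepsilon^{-2n-12n^2}\le\varepsilon^{2}.$$
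For large $c_0$, this contradicts (10). ∎

### E. The Closed-Loop Guarantee

We can now state the main result. Let $\log_2^+=\max\{0,\log_2\}$.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $n,m,p\ge1$, $\gamma\ge1$ and $\beta>0$. Apply Algorithm 1 to any plant (1) satisfying Assumptions 1 and 2, with any initial state and any locally square-integrable noise. Then the closed loop has a unique solution on $[0,\infty)$, and for all $\tau\ge0$,*
$$\|(y,u)\|_\tau\le\max\big\{\Gamma\big(\|\nu\|_\tau+|x(0)|_*\big),\ \beta\big\},\qquad \Gamma\le(2\gamma)^{(n+m+p)^c}.\tag{13}$$
*The gain $\Gamma$ depends only on $n,m,p,\gamma$. The number of switches in $[0,\tau]$ is at most*
$$4S+\log_2^+(e_\tau/\beta),\qquad S\le(n+m+p)^c.$$
*If $m=p=1$, then $\Gamma\le(2^n\gamma)^{cn^6}$ and $S=(n+1)(2n^2+2)$.*

*Proof.* The plant is strictly proper, so each trial is a well-posed linear system. The solution is therefore unique, and can cease to exist only if switching times accumulate.

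Let $\tau$ lie in the interval of existence, and let $k_0\ge0$ be the least integer with $\beta_0\varrho^{k_0}\ge e_\tau$. Consider a trial $k\ge k_0$ completed by time $\tau$, and let $\xi_k$ be the restriction of $\xi$ to it, shifted to time zero. Since $\varrho\ge2$,
$$\|\xi_k\|\ge\tfrac12\beta_0\varrho^{k+1}.$$
During the trial, $R_P\xi$ is the sum of the responses to $\xi_k$ and to the signal before $t_k$. By Lemma 1,
$$\|R_P\xi_k\|\le e_\tau+\|\xi\|_{t_k}\le2\beta_0\varrho^k\le\frac{\delta}{2g^2}\|\xi_k\|.$$
Suppose the trial uses the triple that Lemma 2 assigns to the plant, and let $R$ be the corresponding model. By (3), its record $\xi_k^\circ$ satisfies
$$\|\xi_k\|\le2g\|\xi_k^\circ\|,\qquad \|R\xi_k^\circ\|\le\delta\|\xi_k^\circ\|.$$
The record is thus nonzero and does not eliminate $R$.

Any $2S$ consecutive trials contain a whole sweep for this triple. By Proposition 1, the trials $k_0,\dots,k_0+2S-1$ cannot all be completed by time $\tau$. Therefore
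$$\|\xi\|_\tau\le\beta_0\varrho^{k_0+2S}\le\max\{\beta,\ \varrho^{2S+1}e_\tau\}.$$
The number of switches is at most $k_0+2S-1\le4S+\log_2^+(e_\tau/\beta)$. Since $e_\tau$ is bounded on bounded intervals, switching times do not accumulate.

Finally, take $\Gamma=\varrho^{2S+1}$. By (4), $\varrho\le H^{cn^3}$, and the stated bounds follow from Lemma 2. ∎

## IV. Robustness and the Final Controller

**Corollary 1.** *In the setting of Theorem 1:*

1. *If $\nu\in\mathcal L_2[0,\infty)$, then switching stops and $x(t)\to0$.*
2. *If $\|\nu\|_\tau\le\|\xi\|_\tau/(2\Gamma)+\nu_0$ along a solution, then $\|\xi\|_\tau\le\max\{2\Gamma(\nu_0+|x(0)|_*),\beta\}$ along it.*

*Proof.* In item 1, Theorem 1 gives finitely many switches and $\xi\in\mathcal L_2$. Moreover,
$$\dot x=A_Lx+B(u+d)+Ew+L(y-v)$$
is a stable system with $\mathcal L_2$ input. Item 2 follows by rearranging (13). ∎

Item 2 is a margin against unmodeled dynamics, possibly nonlinear, that is the same for the whole class.

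The objective in [1] is a Hurwitz closed-loop matrix. The last controller of Algorithm 1 may fail to give one if an unstable mode is never excited. A small random signal corrects this.

Fix $\alpha\in(0,1)$. At the start of trial $k$, independently draw $\vartheta_k\in\mathbb R^{m+p}$ uniformly from a finite product grid. The grid lies in the ball of radius $2^{-k}\beta$ and has at least $2^{k+1}/\alpha$ values per coordinate. During the trial, add $\vartheta_ke^{-(t-t_k)}$ to the actuator and sensor signals, that is, to $(d,v)$. This increases $e_\tau$ by at most $2\beta$.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $x(0)$ and $\nu\in\mathcal L_2[0,\infty)$ be fixed before the draws. With probability at least $1-\alpha$, the last controller makes the closed-loop state matrix Hurwitz.*

*Proof.* Condition on the draws before trial $k$. Suppose that its closed-loop matrix has a left eigenvector $\eta^*$ with eigenvalue $\lambda$, $\operatorname{Re}\lambda\ge0$. Let $B_{\rm cl}$ be the input matrix of $(d,v)$. The plant and the controller are both stabilizable, so the Hautus test gives $\eta^*B_{\rm cl}\ne0$.

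If the trial never ends, the closed-loop state $x_{\rm cl}$ tends to zero, by Corollary 1 and the observability of the controller. Then $e^{-\lambda(t-t_k)}\eta^*x_{\rm cl}(t)\to0$. If two values $\vartheta,\vartheta'$ both have this property, subtraction gives
$$\frac{\eta^*B_{\rm cl}(\vartheta-\vartheta')}{1+\lambda}=0.$$
Such values lie in a proper affine subspace, which has probability at most $\alpha2^{-k-1}$. Summing over $k\ge0$ gives the claim. ∎

## V. Remarks on Offline Experiments

Algorithm 1 never announces that it has finished. We show that this is a necessary feature of deterministic designs, even when the time scale is the only unknown. Consider
$$P_a(s)=\frac{as}{s^2-a^2},\qquad a>0,$$
with minimal realizations, $E=0$ and $x(0)=0$. These plants satisfy Assumptions 1 and 2 with $n=2$ and a common $\gamma$.

An *experiment* is a deterministic causal rule that generates $u$ from $y$, and that may stop and return a proper LTI controller.

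**Proposition 2.** *Every proper LTI controller fails to stabilize $P_a$ for all large $a$. Moreover, consider an experiment that uses finite input energy when $y\equiv0$, and let $\nu_0>0$. For all large $a$, there is a noise of $\mathcal L_2$ norm at most $\nu_0$ for which the experiment on $P_a$ either never stops or returns a controller that does not stabilize $P_a$.*

*Proof.* Let $K$ be proper. The function $s^2-1-sK(as)$ converges to $s^2-1-sK(\infty)$, uniformly on compact subsets of $(0,\infty)$, as $a\to\infty$. The limit changes sign on $(0,\infty)$. For large $a$, the closed loop therefore has a positive real pole.

Let $u\in\mathcal L_2[0,\infty)$ be the input generated when $y\equiv0$, extended by zero if the experiment stops. Let $R_a=[M_a\ \ {-N_a}]$ be the matrix of Lemma 1 for $P_a$. Let $X_a$ be its right inverse from Appendix II-A, with $\|X_a\|_\infty\le\gamma$. Choose
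$$\begin{bmatrix}v\\-d\end{bmatrix}=X_aR_a\begin{bmatrix}0\\u\end{bmatrix}.$$
Then $M_av+N_a(u+d)=0$, so the measured output $P_a(u+d)+v$ is zero.

The noise has norm at most $\gamma\|N_au\|$. Since $N_a(s)=N_1(s/a)$ and $N_1(0)=0$, this tends to zero by Plancherel's theorem and dominated convergence. The outcome of the experiment does not depend on $a$, so the first assertion completes the proof. ∎

In particular, no finite bank of LTI controllers covers the class in Theorem 1. Proposition 2 does not conflict with the offline certificate of [1], which applies once informative data are available. It shows that no fixed energy budget can guarantee such data.

## VI. Conclusion

For continuous-time LTI plants, bounds on the order and on the model-based $\mathcal L_2$ gain suffice for stabilization from noisy input–output data with a uniform gain, up to an arbitrarily small bias. The resulting bound is polynomial in the model-based gain and independent of the plant's time scales. Its exponent has not been optimized, and the algorithm manipulates nonconvex sets of models. The optimal exponent and an efficient implementation are left open.

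## Appendix I. Remarks on Rational Functions

We use the vector corona theorem [20], [21]: *there is an absolute constant $C_0$ such that, if $F$ is a column of any number of analytic functions with $0<\eta\le|F|\le1$ on $\mathbb C_+$, then $GF=1$ for an analytic row $G$ with $\|G\|_\infty\le C_0\eta^{-4}$.* We also recall that a bounded analytic $G$ acts causally on $\mathcal L_2[0,T]$, with norm at most $\|G\|_\infty$.

From $|b_z(s)|=\tanh(\operatorname{dist}(s,z)/2)$ we obtain
$$\mathrm Db_z(s)=\tfrac12\operatorname{sech}^2\frac{\operatorname{dist}(s,z)}2\le2e^{-\operatorname{dist}(s,z)},\qquad 1-|b_z(s)|\ge e^{-\operatorname{dist}(s,z)}.\tag{14}$$
The ball $\mathcal B(s,1)$ contains the Euclidean disc of radius $\operatorname{Re}s/2$ about $s$. For analytic $F$, Cauchy's estimate therefore gives
$$\mathrm DF(s)\le2\sup_{\mathcal B(s,1)}|F|.\tag{15}$$

In the next two lemmas, $z_1,\dots,z_k\in\mathbb C_+$ and $b_i=b_{z_i}$.

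**Lemma 4.** *Every bounded analytic matrix $F$ on $\mathbb C_+$ has an expansion*
$$F=\sum_{j=0}^kF_j\,b_1\cdots b_j,\qquad \|F_j\|_\infty\le2^j\|F\|_\infty,\tag{16}$$
*with $F_0,\dots,F_{k-1}$ constant and $F_k$ analytic. If $F$ has nodes $z_1,\dots,z_k$, then $F_k$ is constant too. In that case, (16) is a polynomial in $(b_1,\dots,b_k)$ whose partial derivatives are at most $2^{k+1}\|F\|_\infty$ on the closed unit polydisc. In particular, $\mathrm DF\le2^{k+1}\|F\|_\infty\sum_i\mathrm Db_i$.*

*Proof.* Take $F_0=F(z_1)$ and iterate on $(F-F_0)/b_1$. This function has norm at most $2\|F\|_\infty$. If $F$ has the stated nodes, it has nodes $z_2,\dots,z_k$. ∎

**Lemma 5.** *Let $\mathcal I\subseteq\{1,\dots,k\}$. Suppose that a continuous $\varphi\ge0$ satisfies both $\varphi\le\sum_{i=1}^k\mathrm Db_i$ and $\varphi\le\varepsilon+\sum_{i\in\mathcal I}\mathrm Db_i$. Along the geodesic from $s$ to $s'$,*
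$$\int\varphi\,\mathrm d\ell\le2\sum_{i\in\mathcal I}|b_i(s)-b_i(s')|+5k\sqrt\varepsilon.$$

*Proof.* A minimum is at most the geometric mean, so
$$\varphi\le\sum_{i\in\mathcal I}\mathrm Db_i+\sqrt\varepsilon\sum_{i=1}^k\sqrt{\mathrm Db_i}.$$
The integral of $\mathrm Db_i$ is the Euclidean length of the image of the geodesic under $b_i$. This image is a line segment or a circular arc shorter than a semicircle. Its length is at most $(\pi/2)|b_i(s)-b_i(s')|$.

Next, parameterize the complete geodesic by arc length $\ell$ from its point nearest to $z_i$. The distance to $z_i$ is at least $|\ell|$. By (14),
$$\int\sqrt{\mathrm Db_i}\,\mathrm d\ell\le\frac1{\sqrt2}\int_{\mathbb R}\operatorname{sech}(\ell/2)\,\mathrm d\ell=\sqrt2\,\pi<5.\qquad∎$$

The bound does not depend on the length of the geodesic. This is why the separation between time scales never enters Theorem 1.

## Appendix II. Technical Proofs

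### A. Proof of Lemma 1

By Assumption 2, the plant is stabilizable and detectable. Let $Y$ be the stabilizing solution of
$$AY+YA^\top-YC^\top CY+BB^\top+EE^\top=0.$$
Put $L=YC^\top$ and $N_w=C(sI-A_L)^{-1}E$. This is the normalized left coprime factorization [22, Ch. 13], so $R_e=[N\ \ N_w\ \ M]$ satisfies $R_eR_e^*=I$ on the imaginary axis. In particular, $\|R_P\|_\infty\le1$.

The signal $R_P\xi$ is the innovation $y-C\hat x$ of the observer with gain $L$ and zero initial state. The observer error equation gives
$$R_P\xi=R_e\nu+Ce^{A_Lt}x(0),$$
which proves (2).

Let $u=Ky$ be the controller of Assumption 2, and define
$$X=\begin{bmatrix}I\\K\end{bmatrix}(M-NK)^{-1}.$$
This is the map from $e$ to $\xi$ when $K$ is connected to $\dot{\hat x}=A\hat x+Bu+Le$, $y=C\hat x+e$. It is therefore stable. The closed-loop map from $\nu$ to $\xi$ is $XR_e$, so $\|X\|_\infty=\|XR_e\|_\infty\le\gamma$. The identity $R_PX=I$ gives the lower bound on the singular values. ∎

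### B. Proof of Lemma 3

Let $z_1,\dots,z_k$ be the nodes of $\hat R=[r_1\ \ r_2]$. Put $b_i=b_{z_i}$, $b=b_1\cdots b_k$ and $\lambda(s)=\prod_i(s+\bar z_i)$. To *symmetrize* $F$ means to replace it by $\frac12\big(F(s)+\overline{F(\bar s)}\big)$.

*Completion.* The corona theorem gives a column $X$ with $\hat RX=1$ and $\|X\|_\infty\le C_0g^4$. Let $U=[-r_2\ \ r_1]^\top$, and write $F^\sim(s)=F(-s)^\top$. The matrix $[\hat R^\sim\ \ U]$ is unitary on the imaginary axis. Hence
$$X=\hat R^\sim+U(U^\sim X).$$
The function $bU^\sim X$ is analytic and bounded by $\|X\|_\infty$. By Lemma 4, it equals $\psi_0+b\psi_1$, where $\lambda\psi_0$ is a polynomial and $\|\psi_1\|_\infty\le2^n\|X\|_\infty$. Set
$$X_0=X-U\psi_1=\hat R^\sim+U\psi_0/b.$$
The second expression is rational with denominator $\lambda(s)\lambda(-s)$. The first is bounded on $\mathbb C_+$. Thus $X_0$ has nodes $z_1,\dots,z_k$. After symmetrizing $X_0$, the matrix $\Psi=[X_0\ \ U]$ is real, has these nodes, and satisfies
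$$\hat R\Psi=[1\ \ 0],\qquad \det\Psi=1,\qquad \|\Psi^{\pm1}\|_\infty\le H^c.$$

*Local pieces.* In each cluster of $\mathcal T$, choose a point of largest real part. Number the clusters $\Omega_1,\dots,\Omega_\mu$ so that these points $o_1,\dots,o_\mu$ have nonincreasing real parts. Two estimates hold.

- If $z_i\notin\Omega_j$, then $\mathrm Db_i\le2e^{-r}$ on $\Omega_j$. The oscillation of $b_i$ there is at most $4nre^{-r}\le4n\varepsilon$.
- If $z_i\in\Omega_l$ with $l\ge j$, then $|1-b_i(o_j)|\le2\operatorname{Re}z_i/\operatorname{Re}o_j\le2e^{-r}$.

In the expansion (16) of $\Psi$, replace $b_i$ by the constant $b_i(o_j)$ whenever $z_i\notin\Omega_j$. Subtract the value of the resulting function at infinity, and call the result $\Psi_j$. Its nodes are those in $\Omega_j$, and $\|\Psi_j\|_\infty\le H^c$. Since $b_i(\infty)=1$, Lemma 4 and the two estimates show that, for $s\in\Omega_j$,
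$$\begin{aligned}|\Psi_j(s)-\Psi(s)+\Psi(o_j)|&\le H^c\varepsilon,\\ |\Psi_l(s)-\Psi_l(o_j)|&\le H^c\varepsilon\quad(l<j),\\ |\Psi_l(s)|&\le H^c\varepsilon\quad(l>j).\end{aligned}\tag{17}$$

*Assembly.* Define recursively
$$V_0=I,\qquad W_j=\Psi(o_j)^{-1}V_{j-1}(o_j),\qquad V_j=V_{j-1}+\Psi_jW_j.$$
Each step multiplies the norm by at most $H^c$, and there are at most $n$ steps. Hence $\|V_\mu\|_\infty\lesssim1$ and $|W_j|\lesssim1$. By (17), on $\Omega_j$ the matrix $V_\mu$ differs by $\lesssim\varepsilon$ from
$$V_{j-1}(o_j)+(\Psi-\Psi(o_j))W_j=\Psi W_j.$$

Let $V$ be the symmetrization of $V_\mu$. It has the required nodes and $V(\infty)=I$. Because $\Psi$ is real and $\mathcal T$ is closed under conjugation, each $\Omega\in\mathcal T$ has a constant matrix $W_\Omega$ with
$$|W_\Omega|\lesssim1,\qquad |V-\Psi W_\Omega|\lesssim\varepsilon\quad\text{on }\Omega.\tag{18}$$
Multiplying by $\hat R$ proves item 2.

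*Invertibility.* By Lemma 4, $\mathrm D(\det V)\lesssim\sum_z\mathrm Db_z$, summed over the nodes of $V$. This is $\lesssim\varepsilon$ at points farther than $r-1$ from all these nodes. At any other point, the unit ball lies in a cluster of $\mathcal T$. There, (18), the identity $\det\Psi=1$ and (15) again give $\mathrm D(\det V)\lesssim\varepsilon$.

Apply Lemma 5 with $\mathcal I=\emptyset$ and let $s'\to\infty$. We obtain $|\det V-1|\lesssim\sqrt\varepsilon$ on $\mathbb C_+$. For large $c_0$, this gives $|\det V|\ge1/2$, and therefore $\|V^{-1}\|_\infty\lesssim1$. ∎

### C. Proof of Lemma 2

We use two known results.

- For a nonzero real polynomial $\Pi$ of degree at most $D\ge1$ on a unit cube, the set where $|\Pi|\le\alpha\|\Pi\|_{L^2}$ has volume at most $cD\alpha^{1/D}$ [23].
- A family of sets defined by one polynomial inequality, of degree at most $D$ in $D'$ real parameters, has VC dimension at most $cD'\log(2D)$ [24]. By the $\epsilon$-net theorem [25], some set of at most $cD'\log(2D)$ points of the cube meets every member of volume at least $1/2$.

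**Claim.** *Let $k,l\le\bar n$. There is a set of at most $\bar n^c$ pairs $(J,a)\in[0,1]^{l\times k}\times[0,1]^l$ with the following property. Let $F=[F_1\ \ F_2]$ be a real, proper, stable $k\times(k+l)$ matrix, with $F_1$ square. Suppose its maximal minors have a common denominator of degree at most $n$, and $\sigma_{\min}(F)\ge\alpha>0$ on $\mathbb C_+$. Then one of the pairs satisfies*
$$\sigma_{\min}[F_1+F_2J\ \ F_2a]\ge2^{-\bar n^c}\alpha\quad\text{on }\mathbb C_+.$$

*Proof of the claim.* Take a minimal polynomial basis $[G_1\ \ G_2]$ of the row space of $F$ [26]. It has full row rank at every finite point, and the sum $n'$ of its row degrees is the largest degree of its maximal minors. These minors are coprime and proportional to those of $F$, so $n'\le n$. At each point of $\mathbb C_+$, this basis has the same row space as $F$.

Put $P(s,J)=\det(G_1(s)+G_2(s)J)$. For an auxiliary vector $q$ of length $k$, define
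$$\Pi(J,a,q)=\operatorname{Res}_s\big(P(s,J),\,P(s,J+aq^\top)\big),$$
using formal degree $n'$. If $n'=0$, set $\Pi=P$ instead. If $[F_1+F_2J\ \ F_2a]$ loses rank somewhere in $\mathbb C_+$, for complex $J$ and $a$, then $\Pi(J,a,q)=0$ for all $q$.

We check that $\Pi\not\equiv0$. Homogenize $P$ in $s$ to degree $n'$. By Cauchy–Binet, $P(s,\cdot)$ is nonzero at every point $s$ of the projective line, and it is affine in each entry of $J$. This settles the case $n'=0$.

For $n'\ge1$, fix $s$. A common irreducible factor of $P(s,J)$ and $P(s,J+aq^\top)$ would depend only on $J$, and would involve some entry $J_{ij}$. It would divide the coefficient of $a_iq_j$ in the second polynomial, which is $\partial P/\partial J_{ij}$. That polynomial is nonzero and independent of $J_{ij}$, so no such factor exists. The common zeros thus have codimension at least two for each $s$. Their union over $s$ has codimension at least one, so $\Pi\not\equiv0$.

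For fixed $n'$, $\Pi$ is a polynomial of degree at most $\bar n^c$ in $(J,a,q)$ and in the at most $\bar n^c$ coefficients of $G_1,G_2$. By the first cited result, for a suitable $c$, the subset of the unit cube where
$$\Pi^2\ge2^{-\bar n^c}\|\Pi\|_{L^2}^2\tag{19}$$
has volume at least $1/2$. Apply the second result for each $n'$. It gives a fixed set of at most $\bar n^c$ points that meets (19) for every $F$.

Expanding $\Pi$ in products of Legendre polynomials bounds $\Pi$ and its gradient by $2^{\bar n^c}\|\Pi\|_{L^2}$ on the complex polydisc of radius $2$. A point satisfying (19) is therefore at distance at least $2^{-\bar n^c}$ from all complex zeros of $\Pi$.

Take such a point. Suppose that, at some $s\in\mathbb C_+$, a unit row $\eta$ satisfies
$$\big|\eta[F_1+F_2J\ \ F_2a]\big|=\sigma\le\alpha/2.$$
Then $\alpha\le|\eta F|\le\sigma+(1+|J|)|\eta F_2|$, so $|\eta F_2|\ge\alpha/(2+2|J|)$. A complex perturbation of $[J\ \ a]$ of norm $\sigma/|\eta F_2|$ makes the displayed row vanish, and thus reaches a zero of $\Pi$. It follows that $\sigma\ge2^{-\bar n^c}\alpha$, which proves the claim. ∎

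*Construction of the list.* The maximal minors of $R_P$ have the common denominator $\det(sI-A_L)$. Write $M_J=M-NJ$. Applying the claim to $R_P$ gives $(J_0,a)$ with
$$\sigma_{\min}[M_{J_0}\ \ {-Na}]\ge2^{-\bar n^c}/\gamma.$$
Up to signs, the maximal minors of this matrix form the row
$$\big[\det M_{J_0}\ \ \ (\operatorname{adj}(M_{J_0})Na)^\top\big].$$
By Cauchy–Binet, this row has the same common denominator and has norm at least $(2\gamma)^{-\bar n^c}$. Apply the claim to it with $k=1$ and $l=p$, obtaining vectors $j,q\in[0,1]^p$. Set $J=J_0-aj^\top$. The list $\mathcal S$ consists of all triples $(J,a,q)$ that the two fixed sets produce in this way.

The rank-one identities
$$\det M_J=\det M_{J_0}+j^\top\operatorname{adj}(M_{J_0})Na,\qquad \operatorname{adj}(M_J)Na=\operatorname{adj}(M_{J_0})Na$$
show that the row
$$\tilde R=[\tilde r_1\ \ \tilde r_2]=\big[\det M_J\ \ \ {-q^\top\operatorname{adj}(M_J)Na}\big]$$
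has at most $n$ nodes and satisfies $(2\gamma)^{-\bar n^c}\le|\tilde R|\le2^{\bar n^c}$ on $\mathbb C_+$.

Let $\phi$ be the real stable spectral factor, with stable inverse, such that $|\phi|=|\tilde R|$ on the imaginary axis. The row $R=\tilde R/\phi$ has at most $n$ nodes. By the maximum principle, $\phi$ and $1/\phi$ are bounded by $(2\gamma)^{\bar n^c}$. Hence $R\in\mathcal R$ for a suitable $g=(2\gamma)^{\bar n^c}$.

*Signal estimates.* Put $e=R_P\xi=M_Jy-Nau^\circ$. Then
$$\tilde R\xi^\circ=q^\top\operatorname{adj}(M_J)e,$$
which gives the first inequality in (3), after enlarging $g$. Moreover,
$$M_Jy=e+Nau^\circ,\qquad M_{J+aq^\top}y=e+Na(u^\circ-q^\top y).$$
The determinants of the two matrices on the left are $\tilde r_1$ and $\tilde r_1+\tilde r_2$. Multiplying by their adjugates bounds both $\|\tilde r_1y\|_T$ and $\|(\tilde r_1+\tilde r_2)y\|_T$ by $2^{\bar n^c}(\|\xi^\circ\|_T+\|e\|_T)$.

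The pair $(\tilde r_1,\tilde r_1+\tilde r_2)$ has norm at least $|\tilde R|/2$. The corona theorem therefore gives
$$\|y\|_T\le(2\gamma)^{\bar n^c}\big(\|\xi^\circ\|_T+\|e\|_T\big).$$
Since $u=Jy+au^\circ$, the second inequality in (3) follows after a final enlargement of $g$.

If $m=p=1$, take $\tilde R=R_P$ and $\xi^\circ=\xi$. Then $1/\gamma\le|\phi|\le1$, so $g=\gamma$ suffices. ∎
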